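# The Variance Cost of Higher-Order Robustness for Hidden Outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract.** With $K$ conditionally independent proxies, a hidden binary outcome can be replaced by a weight whose bias involves only products of at least $t+1$ nuisance errors, for any $t<K/2$. We study the least variance that such a weight adds to the oracle variance. When the measurement laws are known only up to a slowly vanishing uniform error, no estimator avoids this cost in the large-sample minimax sense. For symmetric binary proxies with common error rate $p$, we find the exact exponential rate of the cost in $K$, for every $p$ and every limit of $t/K$. The rate is constant up to $t/K=\frac12-\sqrt{p(1-p)}$ and is given by theta functions beyond that point. At the largest order, the cost vanishes if $p<\frac12-\frac1{\sqrt6}\approx0.092$ and explodes if $p$ is larger. As $p\uparrow\frac12$, the critical value of $t/K$ is asymptotic to $c_*(1-2p)^2$, with $c_*\approx0.742$. For general finite-support proxies that are not nearly perfect, we locate the critical order up to constant factors.

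## 1. Introduction

An outcome that is never observed can still be studied through proxies. Guo, Ghassami, Shpitser and Ogburn [7] estimate causal effects on such an outcome from three conditionally independent proxies. They replace the outcome in the usual influence function by a weight built from the proxies. The weight stays unbiased if one measurement law is wrong, and otherwise its bias involves products of two errors. The measurement laws may therefore be learned at any rate faster than $n^{-1/4}$. They leave open how more than three proxies should be combined.

Further proxies can lower the variance. They can also raise the *order* $t$ of the weight, so that it tolerates $t$ wrong measurement laws, or learning at any rate faster than $n^{-1/(2t+2)}$. Algebraically, $2t+1$ proxies suffice for order $t$. We show that this count can be badly misleading, because the variance may be exponentially large in $t$.

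We consider a binary outcome and proxies with finite support. Let $V_{K,t}$ be the least excess variance of a weight of order $t$. We first check that $V_{K,t}$ governs the asymptotic minimax risk when the measurement laws are known only up to a uniform error. We then study $V_{K,t}$ for large $K$, so the sample size tends to infinity first.

Our main result, Theorem 4.3, gives $\lim K^{-1}\log V_{K,t}$ for symmetric binary proxies with a common error rate. At low orders, robustness does not affect the exponent. At intermediate orders the exponent worsens, but the oracle variance is still approached. If the error rate exceeds about $9.2\%$, there is a third range in which $\sqrt n$-consistent estimation is possible, but only with exponentially large variance.

## 2. Background

### 2.1 Hidden Outcome Model

We observe independent copies of $(A,C,X)$. Here $A$ is a binary treatment, $C$ contains the confounders, and $X=(X_1,\dots,X_K)$ contains proxies for $Y\in\{0,1\}$.

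**Assumption 1.** Positivity, consistency and conditional ignorability hold, and $X_1,\dots,X_K$ are mutually independent given $(Y,A,C)$.

Put $\pi_1(c)=P(A=1\mid C=c)$ and $\mu(c)=P(Y=1\mid A=1,C=c)$. The target is $\psi=\mathbb E[Y(1)]=\mathbb E[\mu(C)]$. The analyst has a working law $P_{ky}$ for $X_k$ given $Y=y$ and $A=1$.

**Assumption 2.** For each $k$, $P_{k0}$ and $P_{k1}$ are distinct, strictly positive laws on a finite set. They do not depend on $c$.

The true measurement laws may depend on $c$. Write $P_y=\prod_kP_{ky}$, with expectation $\mathbb E_y$.

### 2.2 Weights of Order $t$

A function $\Omega(X)$ is a *weight of order $t$* if

$$\mathbb E_y[\Omega\mid X_S]=y\qquad\text{for } y\in\{0,1\}\text{ and all } S\subseteq\{1,\dots,K\}\text{ with }|S|\le t.\tag{1}$$

Assumption 10 of [7] is the case $K=3$, $t=1$. Let $\mathcal L_t$ be the span of the functions that depend on at most $t$ proxies. Then (1) says that $\Omega-y$ is orthogonal to $\mathcal L_t$ in $L^2(P_y)$. Expanding the likelihood ratio of any product law $Q=\prod_kQ_k$ gives

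$$\int\Omega\,dQ-y=\sum_{|S|>t}\mathbb E_y\Big[(\Omega-y)\prod_{k\in S}\Big(\frac{Q_k}{P_{ky}}-1\Big)\Big].\tag{2}$$

Thus $\Omega$ is unbiased whenever at most $t$ working laws are wrong. Taking point masses for the wrong laws shows that this property is equivalent to (1).

Weights of order $t$ exist exactly when $K\ge2t+1$. If $K\le2t$, split the proxies into two groups of size at most $t$, and draw one under $P_0$ and the other under $P_1$. By (2), the mean of $\Omega$ would be both $0$ and $1$. If $K\ge2t+1$, choose $h_k(X_k)$ with $\mathbb E_yh_k=y$, and use the first $2t+1$ proxies to form

$$\Omega_{\rm maj}=\sum_{|S|>t}\ \prod_{k\in S}h_k\prod_{k\notin S}(1-h_k).$$

This is the multilinear extension of majority vote. It equals $y$ once $t+1$ of its arguments equal $y$, so it satisfies (1). For $t=1$ it is the weight of [7].

Define

$$V_{K,t}(\mu)=\min_{\Omega\text{ of order }t}\big\{(1-\mu)\,\mathbb E_0\Omega^2+\mu\,\mathbb E_1(\Omega-1)^2\big\},\qquad V_{K,t}=V_{K,t}(\tfrac12),$$

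with value $\infty$ if $K\le2t$. This cost is nondecreasing in $t$, and adding a proxy cannot increase it.

### 2.3 Related Work

The weights of [7] build on the hidden treatment theory of Zhou and Tchetgen Tchetgen [17], and are extended to other functionals in [8]. The closest work is by Egami and Shin [4]. They construct robust weights from more than three proxies, allow higher-order interaction terms, and show efficiency gains from additional proxies. Higher-order orthogonality is developed in [2, 11, 12], and Escanciano and Terschuur [5] study its cost at second order. To our knowledge, the least variance at growing order, and the thresholds found here, have not been determined before.

Section 3 uses the structure-agnostic framework of [1, 10] and the randomization device of Robins and Ritov [13]. The proof of Theorem 4.3 follows the potential-theoretic approach to weighted polynomials [6, 14]. Solving a free boundary problem by meromorphic functions on the double of the domain is a method from the theory of quadrature domains [9]. A related problem with two point charges on a sphere is solved in [3]. We construct and verify our extremal function directly.

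## 3. Minimax Estimation of Causal Effects

Fix a reference law $P^\circ$, which plays the role of a preliminary fit.

**Assumption 3.** $P^\circ$ satisfies Assumption 1 and has measurement laws $P_{ky}$ in the treated arm. Under $P^\circ$, $C$ has a density on $\mathbb R^d$, and $\pi_1^\circ$ and $\mu^\circ$ take values in $[\delta,1-\delta]$ for some $\delta>0$.

Let $\mathcal P_n(\gamma)$ contain the laws that satisfy Assumption 1 and, at all arguments,

$$\Big|\frac{P(X_k=x\mid Y=y,A=1,C=c)}{P_{ky}(x)}-1\Big|\le n^{-\gamma},\qquad |\pi_1-\pi_1^\circ|,\ |\mu-\mu^\circ|,\ \Big|\frac{dP_C}{dP_C^\circ}-1\Big|\le n^{-1/3}.$$

No smoothness in $c$ is assumed. The efficiency bound when $Y$ is observed is

$$V_{\rm or}=\operatorname{Var}^\circ\mu^\circ(C)+\mathbb E^\circ[\mu^\circ(1-\mu^\circ)/\pi_1^\circ].$$

**Proposition 1.** *Under Assumptions 1–3, let $t\ge1$, $K\ge2t+1$ and $\frac1{2t+2}<\gamma<\frac1{2t}$. Then, with the infimum over all estimators,*

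$$\lim_{n\to\infty}\ \inf_{\hat\psi}\ \sup_{P\in\mathcal P_n(\gamma)}n\,\mathbb E_P\{\hat\psi-\psi(P)\}^2=V_{\rm or}+\mathbb E^\circ\Big[\frac{V_{K,t}(\mu^\circ(C))}{\pi_1^\circ(C)}\Big].$$

Appendix A proves this by standard arguments. The last term lies between $2\delta V_{K,t}$ and $2V_{K,t}/\delta$. Each bound on $V_{K,t}$ below is therefore a bound on the minimax cost of not observing $Y$.

## 4. The Cost of Higher-Order Weights

### 4.1 General Proxies

Define the *reliability* of the $k$th proxy by

$$\Delta_k=\frac12\sum_x\frac{\{P_{k1}(x)-P_{k0}(x)\}^2}{P_{k1}(x)+P_{k0}(x)}\in(0,1).$$

This is the fraction of the variance of a balanced $Y$ that $X_k$ explains. Put $\Delta=\sum_k\Delta_k$ and $\Lambda=\sum_k\Delta_k/(1-\Delta_k)$.

**Theorem 4.1 (Total Reliability).** *Under Assumption 2:*

*(i) If $t+1\ge2\Lambda$, then $V_{K,t}\ge\frac12\big(\frac{t+1}{2e\Lambda}\big)^{t+1}$.*

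*(ii) If $\epsilon=7^te^{-\Delta/16}<1$, then $V_{K,t}\le\epsilon/\{4(1-\epsilon)\}$.*

See Appendix B for the proof. Suppose that every $\Delta_k\le\frac12$. Then the cost is exponentially small in $\Delta$ for $t\le\Delta/64$, and at least $2^t$ for $t\ge22\Delta$. The affordable order is thus proportional to the total reliability, which can be far smaller than $K$.

### 4.2 Weights of the Largest Order

The sharp results concern the measurement model in the binary simulation of [7], with $K$ proxies in place of three.

**Assumption 4.** Each proxy is binary, and $P_{ky}(X_k\ne y)=p\in(0,\frac12)$.

Write $q=1-p$, $\rho=1-2p$, $r=p/q$ and $\sigma^2=pq/\rho^2$, and define

$$\mathcal E_p(\tfrac12)=\log\big(2\sigma^2+2\sigma\sqrt{1+\sigma^2}\big).$$

**Theorem 4.2 (Critical Error Rate).** *Under Assumption 4 with $K=2t+1$, the weight $\Omega_{\rm maj}$ is optimal, and*

$$V_{K,t}=\sum_{j=t+1}^K\binom Kj\binom{j-1}t^2\sigma^{2j}=\exp\{K\mathcal E_p(\tfrac12)+o(K)\}.$$

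*The exponent is negative for $p<p_c=\frac12-\frac1{\sqrt6}$ and positive for $p>p_c$.*

Appendix C contains the proof. In particular, the three-proxy weight of [7] is optimal under Assumption 4.

**Example.** The table evaluates the finite sum, together with the limiting growth factor per proxy.

| $p$ | $V_{3,1}$ | $V_{7,3}$ | $V_{11,5}$ | $\exp\mathcal E_p(\frac12)$ |
|---|---|---|---|---|
| 0.05 | 0.011 | 0.00068 | 0.000059 | 0.62 |
| 0.10 | 0.070 | 0.038 | 0.032 | 1.08 |
| 0.20 | 0.94 | 14 | 333 | 2.49 |
| 0.30 | 14 | $7.7\times10^3$ | $6.6\times10^6$ | 6.11 |

The value $p=0.1$ used in [7] lies just above $p_c$. There the cost falls at first, but it eventually diverges.

### 4.3 The Exact Exponent

For $0<\kappa<r$ and $r<\alpha\le\sqrt r$, put $\beta=\kappa\alpha/r$, so that $\kappa<\beta<\alpha<1$. Define

$$\theta(s)=\prod_{j\ge0}(1-\kappa^{2j}s)(1-\kappa^{2j+2}/s),\qquad w(s)=s\,\frac{\theta(\alpha/s)\,\theta(\beta s)}{\theta(\beta/s)\,\theta(\alpha s)}.$$

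As shown in Appendix D.1, $w$ increases from $-\infty$ to $1$ on $(\beta,1]$ and vanishes at $\alpha$. Let $\eta<\xi$ be the points of this interval with $w(\eta)=-1$ and $w(\xi)=r$. Call $(\kappa,\alpha)$ *admissible* if $\xi\eta=\kappa$. For an admissible pair, set

$$\tau(\kappa,\alpha)=\frac{\xi w'(\xi)}{\xi w'(\xi)+r\eta w'(\eta)},\qquad G=\sqrt{\frac\xi\eta}\;\frac{\theta(\eta)^2}{\theta(\xi)^2}.\tag{3}$$

Finally, let $\tau_1=\frac12-\sqrt{pq}$.

**Theorem 4.3 (Exact Exponent).** *Under Assumption 4, let $K\to\infty$ with $K\ge2t+1$ and $t/K\to\tau\in[0,\frac12]$. Then $K^{-1}\log V_{K,t}\to\mathcal E_p(\tau)$, where $\mathcal E_p$ is continuous and convex on $[0,\frac12]$. Moreover:*

*(i) For $\tau\le\tau_1$, $\mathcal E_p(\tau)=\log(2\sqrt{pq})$.*

*(ii) The values $\tau(\kappa,\alpha)$ of the admissible pairs fill exactly the interval $(\tau_1,\frac12)$. At $\tau=\tau(\kappa,\alpha)$,*

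$$\mathcal E_p(\tau)=\log\frac{2p\,\theta(\alpha)\theta(\beta)}{\alpha\,\theta(\kappa\alpha)\theta(\kappa\beta)}-(1-2\tau)\log G,\tag{4}$$

*and $\mathcal E_p$ has a supporting line of slope $2\log G>0$.*

*(iii) If $p<p_c$, then $\mathcal E_p<0$ on $[0,\frac12]$. If $p>p_c$, then $\mathcal E_p$ has a unique zero $\tau_*(p)\in(\tau_1,\frac12)$, and is negative below it and positive above it.*

The proof occupies Appendix D. The value in (i) is also the exponent of the Bayes error for predicting $Y$ from $X$. Robustness up to order $\tau_1K$ is therefore free on the exponential scale. For $p>p_c$ and large $t$, weights of order $t$ exist from $2t+1$ proxies onward, but their cost becomes small only at about $t/\tau_*(p)$ proxies.

### 4.4 Weak Proxies

For weak proxies the theta functions reduce to elementary ones. For $x\ge0$, let $b=\frac2\pi\arctan e^x$ and

$$\lambda(x)=\frac{2b}\pi\sinh x+b^2\cosh2x,\qquad J(x)=-\frac12+4x\lambda(x)-2b^2\sinh2x.$$

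**Theorem 4.4 (Weak Proxies).** *For each $x>0$, $\rho^{-2}\mathcal E_p(\lambda(x)\rho^2)\to J(x)$ as $p\uparrow\frac12$. The function $J$ has a unique positive zero $x_*$, and*

$$\lim_{p\uparrow1/2}\frac{\tau_*(p)}{(1-2p)^2}=c_*:=\lambda(x_*).$$

We prove this in Appendix E. Numerically, $x_*\approx0.433$ and $c_*\approx0.742$. Since $\Delta=K\rho^2$ under Assumption 4, the critical order for many weak binary proxies is about $0.742\,\Delta$.

## 5. Conclusion

The robustness of the estimator of [7] extends to every order below $K/2$. For a binary outcome and proxies that are not nearly perfect, it can be afforded only up to an order proportional to their total reliability. For symmetric binary proxies, we have determined the whole tradeoff on the exponential scale.

Several questions remain. Exact exponents for unequal or nonbinary proxies are open, as are outcomes with more categories. Proposition 1 fixes $K$ as $n$ grows, and a different tradeoff may apply when both grow together. Smoothness of the measurement laws in $c$ may also allow estimators that Proposition 1 does not constrain.

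## References

1. Balakrishnan, S., Kennedy, E. H. and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.
2. Bonhomme, S., Jochmans, K., Newey, W. K. and Weidner, M. (2026). Higher-order Neyman orthogonality in moment-condition models. arXiv:2605.10842.
3. Criado del Rey, J. G. and Kuijlaars, A. B. J. (2019). An equilibrium problem on the sphere with two equal charges. Preprint.
4. Egami, N. and Shin, S. (2026). Debiased inference for AI-generated data without gold-standard labels. arXiv:2608.18294.
5. Escanciano, J. C. and Terschuur, J. R. (2026). The statistical cost of second-order orthogonality. arXiv:2611.25702.
6. Gonchar, A. A. and Rakhmanov, E. A. (1987). Equilibrium distributions and degree of rational approximation of analytic functions. *Mat. Sb.* 134.
7. Guo, H., Ghassami, A., Shpitser, I. and Ogburn, E. L. (2026). Proximal causal inference for hidden outcomes. arXiv:2605.09849.
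8. Guo, H., Ghassami, A., Shpitser, I. and Ogburn, E. L. (2026). Functional estimation under proxy-based full-law identification. arXiv:2609.15899.
9. Gustafsson, B. (1983). Quadrature identities and the Schottky double. *Acta Appl. Math.* 1.
10. Jin, J. and Syrgkanis, V. (2025). Sharp structure-agnostic lower bounds for general linear functional estimation. arXiv:2512.17341.
11. Lipkovitz, R. (2026). Any-one robust treatment effect estimation with higher-order Neyman orthogonality. arXiv:2612.31778.
12. Mackey, L., Syrgkanis, V. and Zadik, I. (2018). Orthogonal machine learning: power and limitations. *ICML*.
13. Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Stat. Med.* 16.
14. Saff, E. B. and Totik, V. (1997). *Logarithmic Potentials with External Fields*. Springer.
15. van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.
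16. Whittaker, E. T. and Watson, G. N. (1927). *A Course of Modern Analysis*, 4th ed. Cambridge University Press.
17. Zhou, Y. and Tchetgen Tchetgen, E. (2024). Causal inference with a hidden treatment. arXiv:2405.09080.

## Appendix A. Proof of Proposition 1

Let $\Omega_\mu$ attain $V_{K,t}(\mu)$. It is unique and continuous in $\mu$. With $\psi^\circ=\psi(P^\circ)$, put

$$\phi=\frac{A}{\pi_1^\circ(C)}\{\Omega_{\mu^\circ(C)}(X)-\mu^\circ(C)\}+\mu^\circ(C)-\psi^\circ.$$

When $Y\sim\text{Bernoulli}(\mu)$ and $X\mid Y\sim P_Y$, every weight satisfies

$$\mathbb E(\Omega-\mu)^2=\mu(1-\mu)+\mathbb E(\Omega-Y)^2.\tag{5}$$

Hence the claimed limit is $I=\mathbb E^\circ\phi^2$.

**Upper bound.** Take $\hat\psi=\psi^\circ+\mathbb P_n\phi$. By (2) and the usual doubly robust identity, its bias is $O(n^{-\gamma(t+1)}+n^{-2/3})=o(n^{-1/2})$, uniformly over $\mathcal P_n(\gamma)$. Since $\phi$ is bounded, its variance tends to $I$ uniformly.

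**A least favorable path.** The weights of order $t$ form an affine space. In $L^2(X)$, its direction is the orthogonal complement of $\{\mathbb E[g_Y(X)\mid X]:g_0,g_1\in\mathcal L_t\}$. By (5), $\Omega_\mu-\mu$ has least norm in a translate of this space. Therefore

$$\Omega_\mu-\mu=\mathbb E[g_Y(X)\mid X]\quad\text{for some }g_0,g_1\in\mathcal L_t.$$

A fixed right inverse of $(f_0,f_1)\mapsto f_0P_0+f_1P_1$ on its range lets us choose $g_0,g_1$ continuously in $\mu$. We have $\mathbb Eg_Y=0$, and (1) gives $\mathbb E[Yg_Y]=\mathbb E[\Omega_\mu g_Y]=\operatorname{Var}\Omega_\mu$.

At $\mu=\mu^\circ(c)$, write $g_y/\pi_1^\circ(c)=m_y(c)+\tilde g_y(x,c)$ with $\mathbb E_y\tilde g_y=0$. For small $h$, define

$$\frac{dP^h}{dP^\circ}=\{1+h(\mu^\circ(C)-\psi^\circ)\}\{1+hAm_Y(C)\}\{1+hA\tilde g_Y(X,C)\}.$$

The observed-data score at $h=0$ is $\phi$. By the preceding identities, the derivative of $\psi(P^h)$ at $0$ is $I$. The local asymptotic minimax theorem [15, Theorem 8.11] gives, for every estimator sequence,

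$$\sup_{H\subset\mathbb R\text{ finite}}\ \liminf_n\ \max_{h\in H/\sqrt n}n\,\mathbb E_{P^h}\{\hat\psi-\psi(P^h)\}^2\ge I^2/I=I.\tag{6}$$

**Restoring conditional independence.** The law $P^h$ need not satisfy Assumption 1, so we imitate it by a mixture of laws that do. Write $\tilde g_y=\sum_{j=1}^Mc_{yj}(c)f_{yj}$ with bounded coefficients. Here each $f_{yj}$ is a product $\prod_{k\in S}u_k(x_k)$ with $1\le|S|\le t$, $\mathbb E_yu_k=0$ and $|u_k|\le1$.

Let $\varepsilon=n^{-\gamma}$. For each $y$, draw $j$ uniformly. Then draw signs $(s_k)_{k\in S}$ uniformly subject to $\prod_ks_k=1$. Multiply $P_{ky}$ by $1+\varepsilon_ks_ku_k$ for $k\in S$, where one $\varepsilon_k$ equals $Mhc_{yj}(c)\varepsilon^{1-|S|}$ and the others equal $\varepsilon$.

Since $h=O(n^{-1/2})=o(\varepsilon^t)$, all $|\varepsilon_k|\le\varepsilon$ for large $n$. The product of the signs over any nonempty proper subset of $S$ has mean zero. The average of the resulting product laws is therefore $P_y(1+h\tilde g_y)$.

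Partition the range of $C$ into $n^4$ cells of equal $P^\circ$-probability, and make these draws independently in each cell. Keep the rest of $P^h$ unchanged. For large $n$, every law so obtained lies in $\mathcal P_n(\gamma)$ and has target $\psi(P^h)$.

Given confounder values in distinct cells, the sample has the same law under the mixture as under $P^h$. Two observations share a cell with probability $O(n^{-2})$. We may assume $\hat\psi\in[0,1]$, so its worst-case risk is at least its risk at $P^h$ minus $O(n^{-2})$. Now apply (6). ∎

## Appendix B. Proof of Theorem 4.1

**(i)** Let $Q_k=2P_{k0}P_{k1}/\{(1-\Delta_k)(P_{k0}+P_{k1})\}$, which is a probability law. The quantities $\chi_{ky}=\mathbb E_y(Q_k/P_{ky}-1)^2$ satisfy $\chi_{k0}+\chi_{k1}=2\Delta_k/(1-\Delta_k)$. The products in (2) are orthogonal, so

$$\Big|\int\Omega\,dQ-y\Big|^2\le T_y\,\mathbb E_y(\Omega-y)^2,\qquad T_y=\sum_{|S|>t}\prod_{k\in S}\chi_{ky}.$$

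The distances from $\int\Omega\,dQ$ to $0$ and to $1$ sum to at least one. By Cauchy–Schwarz, $1\le2V_{K,t}(T_0+T_1)$. For $t+1\ge2\Lambda$,

$$T_0+T_1\le\sum_{j>t}\frac{(2\Lambda)^j}{j!}\le\Big(\frac{2\Lambda}{t+1}\Big)^{t+1}\sum_{j\ge0}\frac{(t+1)^j}{j!}=\Big(\frac{2e\Lambda}{t+1}\Big)^{t+1}.$$

**(ii)** Take $Y$ balanced. Independently for each $k$, replace $X_k$ with probability $\frac12$ by a fresh draw from $(P_{k0}+P_{k1})/2$. Call the result $X'$, and let primes refer to its laws.

The function $v=(P'_{k1}/P'_{k0})^{1/2}$ satisfies $v\le\sqrt3$, $\mathbb E_0'v^2=1$ and $B:=\mathbb E_0'v\le1-\Delta_k/8$. For a function $f=m+\tilde f$ of $X_k'$, with $m$ constant and $\mathbb E_0'\tilde f=0$,

$$\begin{aligned}\mathbb E_0'[vf^2]&=Bm^2+2m\,\mathbb E_0'[(v-B)\tilde f]+\mathbb E_0'[v\tilde f^2]\\&\le\Big(B+\frac{1-B^2}4\Big)m^2+(4+\sqrt3)\,\mathbb E_0'\tilde f^2\le\Big(1-\frac{\Delta_k}{16}\Big)\big(m^2+7\,\mathbb E_0'\tilde f^2\big).\end{aligned}$$

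Inequalities between positive semidefinite forms are preserved by tensor products. The same argument applies with the two outcomes exchanged. Hence $\sum_xg^2\sqrt{P_0'P_1'}\le\epsilon\,\mathbb E_y'g^2$ for $g\in\mathcal L_t$ and both $y$.

Let $\mathcal H=\{g_Y(X'):g_0,g_1\in\mathcal L_t\}$. For $H\in\mathcal H$,

$$\mathbb E\operatorname{Var}(H\mid X')=\sum_x\frac{(g_0-g_1)^2P_0'P_1'}{2(P_0'+P_1')}\le\frac12\sum_x(g_0^2+g_1^2)\sqrt{P_0'P_1'}\le\epsilon\,\mathbb EH^2.$$

Let $\mathsf TH$ be the projection of $\mathbb E[H\mid X']$ onto $\mathcal H$. Then $\mathsf T$ is self-adjoint with spectrum in $[1-\epsilon,1]$. Put $H=\mathsf T^{-1}(Y-\frac12)$ and $\Omega'=\frac12+\mathbb E[H\mid X']$. The difference $\Omega'-Y$ is orthogonal to $\mathcal H$, so $\Omega'$ has order $t$ for $X'$. Moreover,

$$\mathbb E(\Omega'-Y)^2=\big\langle Y-\tfrac12,\mathsf T^{-1}(Y-\tfrac12)\big\rangle-\tfrac14\le\frac{\epsilon}{4(1-\epsilon)}.$$

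Finally, let $\Omega=\mathbb E[\Omega'\mid X]$. It has order $t$ because $\mathbb E[\Omega'\mid Y,X_S,X_S']=\mathbb E[\Omega'\mid Y,X_S']=Y$ for $|S|\le t$. By Jensen's inequality, its cost is no larger. ∎

## Appendix C. Proof of Theorem 4.2

### C.1 Reduction to polynomials

Averaging a weight over permutations of the proxies preserves its order and does not increase its cost. Symmetric functions $\Omega$ correspond bijectively to real polynomials $f$ of degree at most $K$, where $f(z)$ is the mean of $\Omega$ under independent Bernoulli$(z)$ proxies.

Put $p_0=p$ and $p_1=q$, and write $f(z)=\sum_jf_{yj}(z-p_y)^j$. Then

$$\Omega=\sum_jf_{yj}\binom Kj^{-1}\sum_{|S|=j}\prod_{k\in S}(X_k-p_y).$$

So $\Omega$ has order $t$ exactly when $f-y$ vanishes to order $t+1$ at $p_y$ for both $y$. Also,

$$\mathbb E_y(\Omega-y)^2=\|f-y\|_y^2,\qquad\text{where }\|g\|_y^2=\sum_jg_{yj}^2(pq)^j\binom Kj^{-1}.\tag{7}$$

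For complex $z$, let $N_y(z)=1+|z-p_y|^2/(pq)$ and $N=\min(N_0,N_1)$. Then

$$\sup_z\frac{|g|^2}{N_y^K}\le\|g\|_y^2\le(K+1)^2\sup_z\frac{|g|^2}{N_y^K}.$$

The first inequality is Cauchy–Schwarz. The second follows from Cauchy's coefficient estimate and $\inf_{v>0}(1+v)^Kv^{-j}\le(K+1)\binom Kj$.

Passing from $f-y$ to $f'$ multiplies the $j$th term of (7) by $j(K-j+1)/(pq)$, which lies in $[1,K^2/(pq)]$. Hence $\log V_{K,t}=\log M_{K,t}+O(\log K)$, where

$$M_{K,t}=\min\Big\{\sup_{z\in\mathbb C}\frac{|g(z)|^2}{N(z)^K}:\ g\in\mathbb R[z],\ \deg g<K,\ (z-p)^t(z-q)^t\mid g,\ \int_p^qg=1\Big\}.\tag{8}$$

### C.2 The largest order

For $K=2t+1$, the constraints force $f=K\binom{2t}t\int_0^hv^t(1-v)^t\,dv$, where $h=(z-p)/\rho$. So $\Omega_{\rm maj}$ is the only symmetric weight and is optimal. For $j>t$, the coefficient of $h^j$ is $\pm\binom Kj\binom{j-1}t$. Equation (7) and symmetry give the stated sum.

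Let $Q(z)=4h(1-h)$. By symmetry and a $2\times2$ eigenvalue calculation,

$$\max_z\frac{|Q|}{N}=\max_{v\ge0}\frac{4v(1+v)}{1+v^2/\sigma^2}=e^{\mathcal E_p(1/2)},$$

and the maximum is attained at a finite point $z_*$. For any $K\ge2t+1$, taking $g$ proportional to $Q^t$ in (8) gives

$$\log M_{K,t}\le2t\,\mathcal E_p(\tfrac12)+O(\log K).$$

Conversely, any feasible $g$ equals $Q^tm$ with $\deg m<K-2t$. Since $0\le Q\le1$ on $[p,q]$, we have $\max_{[p,q]}|m|\ge1$. Fix $\varepsilon>0$ and a closed disc about $z_*$ on which $|Q|/N\ge e^{\mathcal E_p(1/2)-\varepsilon}$. By Cauchy's estimates, the maximum of $|m|$ on this disc is at least $c^{K-2t}$, for some $c>0$ depending on the disc. Thus

$$\log M_{K,t}\ge2t\{\mathcal E_p(\tfrac12)-\varepsilon\}-C_\varepsilon(K-2t).\tag{9}$$

These bounds prove $K^{-1}\log V_{K,t}\to\mathcal E_p(\frac12)$ whenever $t/K\to\frac12$. The limit increases with $\sigma$. It vanishes at $\sigma^2=\frac18$, which is $p=p_c$. ∎

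## Appendix D. Proof of Theorem 4.3

We construct a subharmonic function $U\le\log N$ that describes the growth of near-optimal polynomials in (8), and show that the exponent is $-U(\frac12)$.

### D.1 An elliptic function

From $\theta(\kappa^2s)=\theta(1/s)=-\theta(s)/s$ we obtain

$$w(1/s)=1/w(s),\qquad w(\kappa^2s)=r^2w(s).$$

The intervals $\kappa^{2j}[\beta,\alpha]$ and $\kappa^{2j}[1/\alpha,1/\beta]$, $j\in\mathbb Z$, are disjoint. The function $w$ is $s$ times a product, over these intervals $[b,a]$, of positive multiples of $(s-a)/(s-b)$. For $\operatorname{Im}s>0$, $\arg w$ is therefore the total angle subtended at $s$ by these intervals and by $(-\infty,0]$.

It follows that $w$ maps the upper half-plane into itself, and so $w'>0$ at real regular points. On the real axis, $w$ is negative exactly inside those intervals and on $(-\infty,0)$. In particular, $w(\pm1)=\pm1$ and $w(\pm\kappa)=\pm r$.

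From here through D.5, fix an admissible pair and write $\tau=\tau(\kappa,\alpha)$. Then $\kappa<\beta<\eta<\sqrt\kappa<\xi<1$. Define

$$R(s)=\frac{w(s)\,w(\kappa/s)}r,\qquad F=\frac R{1+R}.$$

We have $R(\kappa^2s)=R(\kappa/s)=R(s)=1/R(1/s)$. On the torus $\mathbb C^*/\kappa^{2\mathbb Z}$, $R$ has at most four poles. It equals $1$ at the four points $\pm1,\pm\kappa$, and $-1$ at the four points $\xi^{\pm1},\eta^{\pm1}$. So $R$ has degree four, these lists are complete, and no zero of one factor cancels a pole of the other. In particular, $F(\alpha)=0$ and $F(1/\alpha)=1$.

The poles of $F$ are simple. Since

$$-R'(\xi)=w'(\xi)/r+(\eta/\xi)\,w'(\eta)>0,\tag{10}$$

the residue of $F$ at $\xi$ is positive. The same holds at $1/\xi$, because $F(1/s)=1-F(s)$.

By Riemann–Hurwitz, $F$ has eight critical points, counted with multiplicity. Four are the fixed points $\pm\kappa^{\pm1/2}$ of $s\mapsto\kappa/s$. On the unit circle $\operatorname{Re}F=\frac12$, and $\operatorname{Im}F$ vanishes at $\pm1$. Rolle's theorem gives two more critical points on that circle, and their images under $s\mapsto\kappa/s$ are the last two. All eight are therefore simple.

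### D.2 A conformal map

Let $\mathbb A=\{\sqrt\kappa<|s|<1/\sqrt\kappa\}$. On the inner circle $\kappa/s=\bar s$, so

$$F=\frac{|w|^2}{r+|w|^2}.\tag{11}$$

On $(\eta,\xi)$, $F$ tends to $-\infty$ at both ends and never equals $\frac12$. Its only critical point there, $\sqrt\kappa$, is thus a nondegenerate maximum with value below $\frac12$. Along the inner circle the same point is a local minimum. The open semicircles contain no critical points, and $F\ne\frac12$ on the circle. By (11), $|w|$ increases strictly along each semicircle from $\sqrt\kappa$ to $-\sqrt\kappa$, and stays below $\sqrt r$.

The two semicircles map into opposite half-planes, and $w'\neq0$ on the circle. So its image is an analytic Jordan curve, traversed once. The orientation is positive, because $w(-\sqrt\kappa)<w(\sqrt\kappa)$. Let $B_0\subset\{|w|<\sqrt r\}$ be the closed region it bounds, and let $B_1=1/B_0$. Let $D$ be the complement of $B_0\cup B_1$ in the Riemann sphere.

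By the argument principle, points of $D$ have one more preimage in $\mathbb A$ than interior points of $B_0$ or $B_1$. The point $1$ has exactly one preimage. Indeed, any preimage is real and positive, while $w$ increases on $(\beta,1/\alpha)$ and is negative on $(1/\alpha,1/\beta)$. Hence $w$ maps $\mathbb A$ conformally onto $D$, and we may regard $F$ as a function on $D$.

### D.3 The extremal function

Use the coordinate $z=w/(1+w)$. The points $w=r,1,1/r$ become $z=p,\frac12,q$. We have $\log N_y=\varphi_y(w)-\log|1+w|^2$, where

$$\varphi_0=\log(1/q+|w|^2/p),\qquad\varphi_1=\log(1/p+|w|^2/q).$$

Note that $\varphi_0\le\varphi_1$ exactly when $|w|\le1$.

Define $u$ on $\bar D$ by

$$du=2\operatorname{Re}(F\,dw/w).$$

The form $F\,dw/w$ is regular at $w=0$ if that point lies in $\bar D$. By (3), (10) and symmetry, it has residue $\tau$ at $w=r$ and at $w=1/r$. By (11), $du=d\varphi_0$ as covectors at each point of $\partial B_0$. All residues are real and the period along $\partial B_0$ is zero, so $u$ is single-valued. Normalize it by $u=\varphi_0$ on $\partial B_0$.

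The identity $F(1/s)=1-F(s)$ gives

$$u(1/w)=u(w)-\log|w|^2.\tag{12}$$

So $u$ also matches $\varphi_1$, with its gradient, on $\partial B_1$. Extend $u$ by $\varphi_y$ on $B_y$, and put $U(z)=u(w)-\log|1+w|^2$. By (12), $U(1-z)=U(z)$.

The extension is $C^1$ across the two curves, so $U$ is subharmonic on $\mathbb C$. The point $z=\infty$ corresponds to $w=-1\in D$. Near it, $U-\log|z|^2$ is harmonic. The Riesz representation therefore gives

$$U(z)=c+\int\log|z-a|^2\,d\nu(a)$$

for a compactly supported probability measure $\nu$ that is invariant under conjugation. It has atoms of mass $\tau$ at $p$ and $q$, and its remaining mass has positive density on the images of $B_0$ and $B_1$. Thus $\tau<\frac12$ and $\frac12\notin\operatorname{supp}\nu$.

We need three further properties.

**(a) $U\le\log N$.** On the boundary of the upper half of $\mathbb A$, $F$ is real apart from two poles with positive residue. The maximum principle gives $\operatorname{Im}F<0$ inside. Hence $\partial u/\partial\arg w=-2\operatorname{Im}F>0$ in the upper half of $D$. This derivative is zero on $B_0\cup B_1$, so $u(w)\le u(-|w|)$. By (12), it suffices to show $u\le\varphi_0$ on $[-1,0)\cap D$.

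There the derivative of $u-\varphi_0$ with respect to $\log|w|$ is $2\{R/(1+R)-w^2/(r+w^2)\}$. The set consists of at most two segments.

- For $s\in[-1,-\sqrt\kappa]$, we have $w(s)\le w(\kappa/s)<0$, so $0<R\le w^2/r$. Thus $u-\varphi_0$ decreases from zero as $w$ moves outward from $B_0$.
- If $\alpha>\sqrt\kappa$, there is also the segment $s\in[\sqrt\kappa,\alpha)$. Here $\eta<\kappa/s\le s$, so $w(\kappa/s)\le w(s)<0$ and $R\ge w^2/r$. Thus $u-\varphi_0$ decreases from zero as $w$ moves inward from $B_0$.

**(b) $\max_{[p,q]}U=U(\frac12)$.** On $(\xi,1)$, $F$ starts at $+\infty$ and never equals $\frac12$. Hence $F>\frac12>w/(1+w)$ there, and $U$ increases on $(p,\frac12)$. Symmetry covers the other half.

**(c) $-U(\frac12)>\log(2\sqrt{pq})$.** By (a), $u\le\log(2|w|/\sqrt{pq})$ on the circles $|w|=r^{\pm1/2}$, and hence between them. Strict angular monotonicity gives $u(1)<u(-1)\le\log(2/\sqrt{pq})$. Now use $U(\frac12)=u(1)-\log4$.

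### D.4 Matching bounds

Define

$$\Gamma(s)=\log\Big\{\frac\eta\xi\,\Big|\frac{\theta(\xi/s)\theta(\xi s)}{\theta(\eta/s)\theta(\eta s)}\Big|^2\Big\}.$$

On the inner circle, $|\theta(\xi/s)|=(\sqrt\kappa/\eta)|\theta(\eta/s)|$ and $|\theta(\xi s)|=|\theta(\eta s)|$, so $\Gamma=0$. Also $\Gamma(1/s)=\Gamma(s)$. Regarded as a function of $z$, $\Gamma$ vanishes on $\partial D$ and is harmonic in $D$ except for singularities $\log|z-p|^2$ and $\log|z-q|^2$. It is therefore negative in $D$. Its value at $z=\frac12$ is $-2\log G$, so $G>1$.

Now let $t/K\to\tau$.

**Lower bound.** Let $g$ attain $M=M_{K,t}$. The function

$$K^{-1}\log(|g|^2/M)-U-(t/K-\tau)\Gamma\tag{13}$$

is subharmonic in $D$ away from $z=p,q,\infty$, and is bounded above near those points. It is nonpositive on $\partial D$, where $U=\log N$. So it is nonpositive throughout $D$. Since $\tau>0$, $\exp\{U+(t/K-\tau)\Gamma\}\to e^U$ uniformly on $[p,q]$. By (b),

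$$1\le\max_{[p,q]}|g|^2\le M\exp\{KU(\tfrac12)+o(K)\}.$$

**Upper bound.** Choose $d\in\{K-2,K-1\}$ points $a_i\in\operatorname{supp}\nu$ whose empirical measures converge weakly to $\nu$. Take $t$ of them at $p$, $t$ at $q$, and the rest in conjugate pairs. Put $g=e^{cd/2}\prod_i(z-a_i)$. This polynomial is real and does not change sign on $[p,q]$. Near $\frac12$, $d^{-1}\log|g|^2\to U$ uniformly. Hence

$$\Big|\int_p^qg\Big|^2\ge\exp\{KU(\tfrac12)-o(K)\}.$$

The kernel $\max\{\log(|z-a|^2/N(z)),-m\}$ is continuous on the product of the sphere and $\operatorname{supp}\nu$. Its empirical averages therefore converge uniformly in $z$. As $m\to\infty$, the maxima of its $\nu$-integrals decrease to $\max(U-c-\log N)$, by compactness. Property (a) now gives $|g|^2\le e^{o(K)}N^d\le e^{o(K)}N^K$ everywhere. Normalizing $g$ yields $M_{K,t}\le\exp\{-KU(\frac12)+o(K)\}$.

So the limit exists at $\tau$, and $\mathcal E_p(\tau)=-U(\frac12)$.

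Let $\tilde U$ belong to another admissible pair, with value $\tilde\tau$. The argument for (13) applies equally to $\tilde U-U-(\tilde\tau-\tau)\Gamma$. Evaluating at $\frac12$ gives

$$\mathcal E_p(\tilde\tau)\ge\mathcal E_p(\tau)+2(\tilde\tau-\tau)\log G.\tag{14}$$

### D.5 Evaluation of the exponent

Let $T(s)=\theta(\eta/s)\theta(\eta s)/\{\theta(\beta/s)\theta(\alpha s)\}$. The product $T(s)T(\kappa/s)$ is invariant under $s\mapsto\kappa^2s$, and has the same zeros and poles as $1+R$. Hence

$$1+R=\frac{2\,T(s)T(\kappa/s)}{T(1)T(\kappa)}.$$

We claim that on $\mathbb A$,

$$u=\log\frac{2|s|\,|T(s)|^2}{q\sqrt\kappa\,T(1)T(\kappa)}+\tau\Gamma(s).$$

On the inner circle, both sides equal $\log\{(1+R)/q\}$. Both satisfy (12), since $T(1/s)=sT(s)/w(s)$, so they also agree on the outer circle. They have the same singularities. The maximum principle proves the claim.

Setting $s=1$ gives $\mathcal E_p(\tau)=\log\{2q\sqrt\kappa\,T(\kappa)/T(1)\}+2\tau\log G$. The identities for $\theta$ give

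$$\frac{T(\kappa)}{T(1)}=\frac\eta\beta\cdot\frac{\theta(\xi)^2}{\theta(\eta)^2}\cdot\frac{\theta(\alpha)\theta(\beta)}{\theta(\kappa\alpha)\theta(\kappa\beta)}.$$

Since $q\sqrt\kappa\,\eta/\beta=(p/\alpha)\sqrt{\eta/\xi}$, this is (4).

### D.6 The range of admissible pairs

In the two limits below we consider admissible pairs, and pass to a subsequence with $\alpha\to\alpha_0\in[r,\sqrt r]$.

**As $\kappa\to0$, $\tau\to\frac12$.** Let $m(s)=w(\kappa s)/r=r/w(\kappa/s)$. Then $m(\xi)=-r$ and $\tau=w'(\xi)/\{w'(\xi)+m'(\xi)\}$. Put $\alpha_1=r/\alpha_0$. The product formula gives, locally uniformly on $0<|s|<1$,

$$w(s)\to\frac{s-\alpha_0}{1-\alpha_0s},\qquad m(s)\to\frac{s-\alpha_1}{1-\alpha_1s}.$$

So $\xi\to\xi_0\in(0,1)$, and $m(\xi)=-r$ excludes $\alpha_1=1$. Both limits are real automorphisms of the disc, and they send $\xi_0$ to $r$ and $-r$. Both thus have derivative $(1-r^2)/(1-\xi_0^2)$ at $\xi_0$, which gives $\tau\to\frac12$.

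**As $\kappa\to r$, $\tau\to\tau_1$.** Now $\beta/\alpha\to1$. Write $w(s)=W(s)(s-\alpha)/(s-\beta)$. Then $W(s)\to s$ uniformly on a complex neighborhood of $[\sqrt r,1]$. Also $\eta\to\alpha_0$ and $\xi\to r/\alpha_0$. If $\alpha_0<\sqrt r$, then $w(\xi)\to r/\alpha_0>r$, a contradiction. So $\alpha,\beta,\xi,\eta$ all tend to $\sqrt r$.

Substituting $w'=W'w/W+(W-w)^2/\{(\alpha-\beta)W\}$ in (3) gives

$$\tau\to\frac{(\sqrt r-r)^2}{(\sqrt r-r)^2+r(\sqrt r+1)^2}=\tau_1.$$

Moreover, $G\to1$ and $\theta(\kappa^{3/2})=\theta(\kappa^{1/2})$. So (4) tends to $\log(2p/\sqrt r)=\log(2\sqrt{pq})$.

**Existence.** The function $\xi\eta-\kappa$ is continuous in $(\kappa,\alpha)$. At $\alpha=\sqrt r$ it is positive, since $\xi\eta>\alpha\beta=\kappa$.

As $\alpha\downarrow r$, $w(s)$ tends to $s\,\theta(r/s)/\theta(rs)$ for $\kappa<s\le1$. This limit is continuous on $[\kappa,1]$, with values $-r>-1$ at $\kappa$ and $1>r$ at $1$. So $\eta\to\kappa$ while $\xi$ stays away from $1$, and eventually $\xi\eta<\kappa$. This holds uniformly for $\kappa$ in any $[\kappa_0,\kappa_1]\subset(0,r)$.

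If a continuous function on a rectangle has opposite signs on two opposite sides, its zero set contains a connected set meeting the other two sides. So a connected set of admissible pairs joins $\kappa=\kappa_0$ to $\kappa=\kappa_1$. By the two limits and the intermediate value theorem, every $\tau\in(\tau_1,\frac12)$ is attained.

### D.7 Completion of the proof

Take admissible pairs with $\kappa\to r$ and values $\tau^{(j)}\to\tau_1$. Let $\tau$ be any admissible value. By (c), $\mathcal E_p(\tau^{(j)})<\mathcal E_p(\tau)$ for large $j$, and monotonicity in $t$ gives $\tau^{(j)}<\tau$. Thus every admissible value, including each $\tau^{(j)}$, is at least $\tau_1$. It follows that $\tau>\tau^{(j)}\ge\tau_1$. So the admissible values fill exactly $(\tau_1,\frac12)$. By (14), $\mathcal E_p$ is convex and strictly increasing there.

For every $t$, with $Y$ balanced and $m=\lceil K/2\rceil$,

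$$V_{K,t}\ge\mathbb E\operatorname{Var}(Y\mid X)\ge\frac14\sum_x\min(P_0,P_1)\ge\frac14\binom Kmp^mq^{K-m}=(2\sqrt{pq})^Ke^{o(K)}.$$

Monotonicity in $t$ and $\mathcal E_p(\tau^{(j)})\to\log(2\sqrt{pq})$ give the matching upper bound for $\tau\le\tau_1$. They also give continuity at $\tau_1$. This proves (i).

Appendix C.2 gives the limit at $\tau=\frac12$, and (9) together with monotonicity gives continuity there. Hence $\mathcal E_p$ is continuous and convex on $[0,\frac12]$, and (ii) follows. Part (iii) follows from $\log(2\sqrt{pq})<0$ and Theorem 4.2. ∎

## Appendix E. Proof of Theorem 4.4

Put $\ell=\log(1/r)\sim2\rho$ and $L=\log(1/\kappa)$. Jacobi's imaginary transformation [16, §21.51] gives

$$\theta(e^{-L\zeta/\pi})=C_L\,e^{L\zeta(\zeta-2\pi)/(4\pi^2)}\sin\frac\zeta2\ \prod_{j\ge1}\big(1-2e^{-2\pi^2j/L}\cos\zeta+e^{-4\pi^2j/L}\big).$$

As $L\to0$, this is $C_Le^{O(L)}\sin(\zeta/2)$, where the $O(L)$ term is holomorphic and locally uniform in $\zeta$.

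Fix $x>0$ and define $\omega\in(0,\pi/2)$ by $\cot(\omega/2)=e^x$. Then $b=1-\omega/\pi$ and $\cot\omega=\sinh x$. Put $\omega'=\pi-\omega$. For $c>0$, choose

$$L=\ell+\frac{c\ell^2}\pi,\qquad d=\frac{\pi(L-\ell)}{2L}\sim\frac{c\ell}2,\qquad\alpha=e^{-L(\omega'-d)/\pi}.$$

Then $\beta=e^{-L(\omega'+d)/\pi}$, and $r<\alpha<\sqrt r$ for small $\ell$. At $s=e^{-L\zeta/\pi}$,

$$w=e^{-L\zeta/\pi+O(Ld)}\;\frac{\sin\frac{\omega'-d-\zeta}2\ \sin\frac{\omega'+d+\zeta}2}{\sin\frac{\omega'+d-\zeta}2\ \sin\frac{\omega'-d+\zeta}2}.$$

Two limits follow. Both hold with derivatives, and locally uniformly in $c$.

- Near $[0,\omega')$, $-\ell^{-1}\log w\to Z_c(\zeta)=\zeta/\pi+c\sin\zeta/(\cos\zeta+\cos\omega)$. So the coordinate of $\xi$ tends to the root $\zeta_c$ of $Z_c=1$, and $\xi w'(\xi)\to\pi Z_c'(\zeta_c)$.
- At $\zeta=\omega'+dv$ with $|v|<1$, $w\to-(1+v)/(1-v)$. So the coordinate of $\eta$ tends to $\omega'$, and $\eta w'(\eta)\sim2\pi/(Ld)\sim4\pi/(c\ell^2)$.

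The pair is admissible when these two coordinates sum to $\pi$. The root $\zeta_c$ is strictly decreasing in $c$, and equals $\omega$ at $c_0=2b\cot\omega$. By the intermediate value theorem, there are admissible pairs with $c\to c_0$. For these pairs, (3) gives

$$\frac\tau{\rho^2}\to c_0Z_{c_0}'(\omega)=\frac{2b\cot\omega}\pi+b^2(1+2\cot^2\omega)=\lambda(x),\qquad2\log G\to4\log\cot\frac\omega2=4x.$$

Consider the convex functions $v\mapsto\rho^{-2}\mathcal E_p(v\rho^2)$. Each is constant on $[0,\tau_1/\rho^2]$. This constant tends to $-\frac12$, and $\tau_1/\rho^2\to\frac14=\lambda(0)$. By Theorem 4.3(ii), they have subgradients tending to $4x$ at points tending to $\lambda(x)$, for every $x>0$. Since $\lambda$ is continuous and strictly increasing, monotonicity of subgradients and bounded convergence give

$$\rho^{-2}\mathcal E_p(\lambda(x)\rho^2)\to-\frac12+\int_0^x4v\,\lambda'(v)\,dv.$$

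From $b'=1/(\pi\cosh x)$ we get $(2b^2\sinh2x)'=4\lambda(x)$. Integration by parts shows that the limit is $J(x)$. The integral form shows that $J$ increases strictly from $-\frac12$ to $\infty$, so it has a unique zero $x_*$. Applying the limit on either side of $x_*$ gives $\tau_*(p)/\rho^2\to\lambda(x_*)$. ∎
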